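\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newcommand{\E}{\mathbb{E}}

\title{A Counting Proof of the Lower Bound on Age of Information in Multi-User Networks with HARQ}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A source that updates several users over unreliable channels, and may transmit only in a given fraction of the time slots, is considered. Ceran, G\"und\"uz and Gy\"orgy obtained a closed-form lower bound on its weighted average \emph{age of information} (AoI) under automatic repeat request (ARQ) and fixed redundancy hybrid ARQ (FR HARQ). Their proof relies on solving a constrained Markov decision process for each user. Here the same bound is proved for both protocols at once by counting. In the slots spent on a user, the expected total age is fixed by a telescoping identity. In the other slots, the ages between two deliveries are distinct integers. The argument applies directly to every causal policy and quotes no earlier result. A self-contained proof of the accompanying theorem on the structure of the optimal policy is also included.

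\smallskip
\textbf{Index Terms:} Age of information, ARQ, hybrid ARQ, resource constraint, lower bound, conservation law.
\end{abstract}

\section{Introduction}

Consider a source that keeps $M$ users informed about a changing process. It can produce a fresh update at any time, but it serves one user at a time, its transmissions may fail, and it may be active in at most a fraction $\lambda$ of the slots. Performance is measured by the \emph{age of information} (AoI) \cite{Kaul}, that is, by how old the newest update held by a user is. We ask how small the weighted average AoI can be.

A closed-form lower bound is given in \cite{CGG}, in Theorem~3 for ARQ and in Theorem~4 for FR HARQ. The latter contains the former, which had been announced without proof in \cite{CGGconf}. We regard this bound as the main theorem of \cite{CGG}, since the other two theorems there specialize general results on Markov decision processes (MDPs).

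The proof in \cite{CGG} decouples the users and solves each single-user problem. For ARQ, it takes from \cite{CGGsingle} the optimality of threshold policies and the formulas for their performance. The optimality rests in turn on the theory of countable-state constrained MDPs \cite{Sennott}. For FR HARQ, the threshold structure is derived again by submodularity and coupling, and is followed by a renewal-reward calculation. The rates of the users are then optimized through the Karush--Kuhn--Tucker conditions.

Direct arguments are known for a weaker bound. In \cite[Theorem~6]{Kadota}, the age is summed over each interval between deliveries, and the variance of the interval lengths is discarded. This loses the term by which \cite{CGG} improves on \cite{Kadota}. The universal bound in the recent work \cite[Theorem~1]{BU} also lacks this term, and stronger bounds are obtained there from optimization problems with a single constraint. The bound of \cite{CGG} serves as the perfect-feedback reference in \cite{Zhu}. Separately, it is observed in \cite[Lemma~1]{TKM} and \cite[Lemma~1]{TKKM} that the age peaks add up to the elapsed time. This \emph{conservation law} is used there to minimize the peak age and to analyze age-based schedulers.

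Our proof borrows the summation of \cite{Kadota} and the conservation law of \cite{TKM,TKKM}, and derives both in a few lines. The new step, which we have not seen elsewhere, is to apply them to \emph{complementary sets of slots}. This recovers the missing term exactly. The paper contains the following:
\begin{itemize}
\item Theorems~3 and~4 of \cite{CGG} are proved together, with the same constants, for all causal policies. No optimal policy, Bellman equation, threshold structure, renewal theorem or variance calculation is needed.
\item For completeness, the structural result \cite[Theorem~2]{CGG} is proved without quoting constrained MDP theory. This part follows the classical method of \cite{Ross,Altman}, with a coupling that shows that the constraint can be met with equality.
\end{itemize}

\section{System Model and Problem Formulation}
\label{sec:model}

Time is divided into slots $t=1,2,\ldots$, and $[M]\triangleq\{1,\ldots,M\}$. Whenever no transmission is in progress, the source either idles for one slot or starts an \emph{attempt} to a user $j\in[M]$. An attempt carries a fresh update and occupies $n$ consecutive slots. Given the past and the decision to start it, it fails with probability $p_j<1$. The source learns the outcome when the attempt ends.

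Standard ARQ is the case $n=1$. FR HARQ with an $(n_s,k_s)$ maximum distance separable code is the case $n=n_s$. Then $p_j$ is the probability that fewer than $k_s$ of the $n_s$ symbols arrive, written $p_j^{FR}$ in \cite{CGG}.

Let $\delta_{j,t}$ be the AoI of user $j$ at the start of slot $t$. The initial ages are arbitrary fixed positive integers, and
\begin{equation}
\delta_{j,t+1}=
\begin{cases}
n & \text{if a successful attempt to user $j$ ends in slot $t$},\\
\delta_{j,t}+1 & \text{otherwise}.
\end{cases}
\label{eq:age}
\end{equation}
Given weights $w_j>0$, put $\Delta_t\triangleq\sum_j w_j\delta_{j,t}$. Let $d_t=1$ if the source transmits in slot $t$, and $d_t=0$ otherwise. A \emph{policy} $\pi$ may randomize and may use the whole history. Its average AoI and transmission rate are
\[
J^\pi\triangleq\limsup_{T\to\infty}\frac1T\,\E\sum_{t=1}^T\Delta_t,
\qquad
C^\pi\triangleq\limsup_{T\to\infty}\frac1T\,\E\sum_{t=1}^T d_t .
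\]

\begin{problem}
\label{problem}
Given $\lambda\in(0,1]$, minimize $J^\pi$ over the feasible policies, that is, those with $C^\pi\le\lambda$.
\end{problem}

Two versions of the age appear in \cite{CGG}. The structural theorem concerns ages truncated at a finite level $N$. The lower bounds are derived for the untruncated ages \eqref{eq:age}. They must be read that way, since they diverge as $\lambda\to0$, whereas truncation gives $J^\pi\le N\sum_j w_j$. Accordingly, we truncate only in Section~\ref{sec:structure} and Appendix~\ref{app:structure}.

\section{Lower Bound on the Average AoI with ARQ and FR HARQ}
\label{sec:bound}

The following statement covers both protocols.

\begin{theorem}[{\cite[Theorems~3 and~4]{CGG}}]
\label{thm:bound}
Every feasible policy $\pi$ for Problem~\ref{problem} satisfies
\begin{equation}
J^\pi\ \ge\ \frac{n}{2\lambda}\Bigg(\sum_{j=1}^M\sqrt{\frac{w_j}{1-p_j}}\Bigg)^{2}
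+\frac{\lambda n}{2}\min_{j\in[M]}\frac{w_jp_j}{1-p_j}
+\Big(n-\frac12\Big)\sum_{j=1}^M w_j .
\label{eq:bound}
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:bound}.
\end{proof}

The idea is easiest to see for one ARQ user, ignoring boundary effects. Suppose that the user is served in a fraction $\lambda$ of the slots, and let $q=1-p$. The age gains one unit per slot, and a transmission at age $\delta$ removes $q\delta$ units on average. Gains and losses balance, so the transmission slots contribute $1/q$ to the average age, \emph{whatever the policy}.

The other slots form a fraction $1-\lambda$ of the time. Deliveries occur at rate $q\lambda$, so on average $(1-\lambda)/(q\lambda)$ of these slots lie between two deliveries. Any $\ell$ slots between the same two deliveries have distinct ages, with sum at least $\ell(\ell+1)/2$. By convexity, the average age is at least
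\[
\frac1q+\frac{(1-\lambda)^2}{2q\lambda}+\frac{1-\lambda}{2}
=\frac1{2q\lambda}+\frac{\lambda p}{2q}+\frac12 ,
\]
which is \eqref{eq:bound}. Applying the second count to all the slots, as in \cite{Kadota}, gives only $1/(2q\lambda)+1/2$.

\section{Lagrangian Relaxation and the Structure of the Optimal Policy}
\label{sec:structure}

This section is independent of Theorem~\ref{thm:bound}. As in \cite{CGG}, take ARQ with $0<p_j<1$, and replace $\delta_{j,t}+1$ in \eqref{eq:age} by $\min\{\delta_{j,t}+1,N\}$. The state is the vector of ages in $[N]^M$, and the action is to idle or to serve one of the users. For $\eta\ge0$, call a policy \emph{$\eta$-optimal} if it minimizes
\[
L^\pi_\eta\triangleq\limsup_{T\to\infty}\frac1T\,\E\sum_{t=1}^T(\Delta_t+\eta d_t)
\]
over all policies.

\begin{theorem}[{\cite[Theorem~2]{CGG}}]
\label{thm:structure}
In this model, Problem~\ref{problem} has an optimal stationary policy $\pi^*$ with $C^{\pi^*}=\lambda$ and the following form. There are deterministic stationary policies $\pi_1,\pi_2$ that agree with $\pi^*$ outside a single state $\hat s$. In $\hat s$, the policy $\pi^*$ follows $\pi_1$ with some probability $\mu\in[0,1]$, and $\pi_2$ otherwise. Moreover, $\pi^*$, $\pi_1$ and $\pi_2$ are all $\eta^*$-optimal for some $\eta^*\ge0$.
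\end{theorem}
\begin{proof}
See Appendix~\ref{app:structure}.
\end{proof}

Results of this form go back to \cite{BR}. The use of state-action frequencies and the dimension count in our proof are classical \cite{Ross,Altman}, and we claim no novelty for them. The equality $C^{\pi^*}=\lambda$ can fail in a general constrained MDP. It holds here because an extra transmission never increases an age.

\section{Conclusion}

The lower bound of \cite{CGG} can be proved without finding an optimal policy for any subproblem. It is enough to count the age of each user separately in the slots spent on that user and in all other slots. The length of an attempt enters only as a parameter, so ARQ and FR HARQ need a single argument.

\appendices

\section{Proof of Theorem~\ref{thm:bound}}
\label{app:bound}

Fix a feasible policy. We may assume that $J^\pi<\infty$. Put $\tau_j\triangleq n/(1-p_j)$. For a horizon $T$, call a slot \emph{busy} for user $j$ if it belongs to an attempt to $j$ that ends by slot $T$. Let $B_j$ be the number of these slots.

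\begin{lemma}
\label{lem}
For every user $j$ and every fixed real $\theta$, as $T\to\infty$,
\begin{equation}
\E\sum_{t=1}^T\Big(\delta_{j,t}-n+\frac12\Big)\ \ge\ \theta T-\frac12\Big(\frac{\theta^2}{\tau_j}-p_j\tau_j\Big)\E B_j-o(T).
\label{eq:lemma}
\end{equation}
\end{lemma}

\begin{proof}
Drop the index $j$, and write $y_t\triangleq\delta_t-n+\frac12$. Let $A$ be the set of slots $t\le T-n+1$ in which an attempt to this user starts, so that $B=n|A|$. Let $D\subseteq A$ be the starting slots of the successful attempts. Both $\delta_t$ and the event $\{t\in A\}$ are known when the attempt starts. Hence
\begin{equation}
\E|D|=(1-p)\,\E|A|=\frac{\E B}{\tau},
\qquad
\E\sum_{t\in D}\delta_t=(1-p)\,\E\sum_{t\in A}\delta_t .
\label{eq:thin}
\end{equation}

\emph{Busy slots.} A successful attempt started in slot $t$ leaves the age at $n$ instead of $\delta_t+n$. Therefore
\[
\sum_{t\in D}\delta_t=T+\delta_1-\delta_{T+1}.
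\]
The age grows by at most one per slot, so averaging over the last $k=\lceil\sqrt T\rceil$ slots gives $\delta_{T+1}\le k+\frac1k\sum_{t\le T}\delta_t$. As $J^\pi<\infty$, it follows that $\E\delta_{T+1}=O(\sqrt T)$. The ages during an attempt started in slot $t$ are $\delta_t,\ldots,\delta_t+n-1$, so its values of $y$ add up to $n\delta_t-n^2/2$. Summing over $A$ and using \eqref{eq:thin}, we get
\begin{equation}
\E\sum_{t\text{ busy}}y_t=\tau T-\frac n2\,\E B+o(T).
\label{eq:busy}
\end{equation}

\emph{Other slots.} We have $\delta_t\ge n$ for $t\ge n$, and we discard the first $n-1$ slots at a cost of $O(1)$. The deliveries cut the horizon into at most $|D|+1$ intervals, and within each of them the ages are distinct. If an interval contains $\ell$ slots that are not busy, their values of $y$ thus add up to at least
\[
\frac12+\frac32+\cdots+\Big(\ell-\frac12\Big)=\frac{\ell^2}{2}\ \ge\ m\ell-\frac{m^2}{2}
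\]
for any fixed real $m$. Summing over the intervals and using \eqref{eq:thin}, we get
\begin{equation}
\E\sum_{t\le T\text{ not busy}}y_t\ \ge\ m(T-\E B)-\frac{m^2}{2\tau}\,\E B-O(1).
\label{eq:other}
\end{equation}

Add \eqref{eq:busy} and \eqref{eq:other} with $m=\theta-\tau$. The coefficient of $T$ is $\theta$. Since $\tau-n=p\tau$, the coefficient of $-\E B$ is $\frac n2+m+\frac{m^2}{2\tau}=\frac12\big(\frac{\theta^2}{\tau}-p\tau\big)$.
\end{proof}

To combine the users, put
\[
\rho\triangleq\sum_j\sqrt{w_j\tau_j},\qquad
b\triangleq\min_j w_jp_j\tau_j,\qquad
\eta\triangleq\frac12\Big(\frac{\rho^2}{\lambda^2}-b\Big).
\]
Here $\eta\ge0$, because $b\le\rho^2$ and $\lambda\le1$. Apply Lemma~\ref{lem} to user $j$ with $\theta_j=(\rho/\lambda)\sqrt{\tau_j/w_j}$. This choice gives
\[
\sum_j w_j\theta_j=\frac{\rho^2}{\lambda},
\qquad
\frac{w_j}{2}\Big(\frac{\theta_j^2}{\tau_j}-p_j\tau_j\Big)\le\eta .
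\]
A slot is busy for at most one user, so feasibility gives $\sum_j\E B_j\le\lambda T+o(T)$. Multiply \eqref{eq:lemma} by $w_j/T$, sum over $j$, and let $T\to\infty$:
\[
J^\pi-\Big(n-\frac12\Big)\sum_j w_j\ \ge\ \frac{\rho^2}{\lambda}-\eta\lambda=\frac{\rho^2}{2\lambda}+\frac{\lambda b}{2}.
\]
This is \eqref{eq:bound}. \qed

\section{Proof of Theorem~\ref{thm:structure}}
\label{app:structure}

Let $P$ be the transition kernel. Let $c(s,a)$ be the weighted age in state $s$, and let $d(s,a)$ be the indicator that action $a$ transmits. Let $X$ be the polytope of probability vectors $x$ on state-action pairs that satisfy
\begin{equation}
\sum_a x(s',a)=\sum_{s,a}x(s,a)P(s'|s,a)\qquad\text{for all }s'.
\label{eq:balance}
\end{equation}

\emph{Frequencies.} Under any policy, the frequencies $\frac1T\sum_{t\le T}\Pr(s_t=s,a_t=a)$ satisfy \eqref{eq:balance} up to $1/T$, so their limit points lie in $X$. Under a stationary policy $\pi$, the state $(N,\ldots,N)$ is reachable from every state, through $N$ slots without a delivery. The stationary distribution $\nu$ is therefore unique, and the frequencies converge to $x^\pi(s,a)\triangleq\nu(s)\pi(a|s)$. Conversely, every $x\in X$ equals $x^\pi$ for the policy that normalizes $x(s,\cdot)$ and idles where $x(s,\cdot)=0$.

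\emph{The multiplier.} For $r\in[0,1]$, let $v(r)\triangleq\min\{c\cdot x: x\in X,\ d\cdot x=r\}$. This is the lower boundary of a planar projection of $X$, so it is convex and piecewise linear.

Its minimum is attained at $r=1$. Indeed, run any stationary policy $\pi$ on a simulated state, and serve user~1 whenever $\pi$ idles, leaving these extra transmissions out of the simulation. The true ages never exceed the simulated ones. Any limit point $x$ of the resulting frequencies thus has $d\cdot x=1$ and $c\cdot x\le c\cdot x^\pi$.

Hence $v$ is non-increasing. Let $-\eta^*\le0$ be the slope of a linear piece of $v$ containing $\lambda$. By convexity,
\[
L^*\triangleq\min_{x\in X}\,(c+\eta^*d)\cdot x=v(\lambda)+\eta^*\lambda .
\]
Passing to a limit point of the frequencies shows that every policy satisfies $J^\pi+\eta^*C^\pi\ge L^\pi_{\eta^*}\ge L^*$. In particular, every feasible policy has $J^\pi\ge v(\lambda)$.

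\emph{One randomized state.} Among the $x\in X$ with $d\cdot x=\lambda$ and $c\cdot x=v(\lambda)$, choose one whose support $U$ is smallest. Its policy $\pi^*$ is optimal for Problem~\ref{problem}, is $\eta^*$-optimal, and has rate $\lambda$. Let $R$ be the set of states occurring in $U$. By \eqref{eq:balance}, the pairs in $U$ lead only to states in $R$.

For vectors $z$ supported on $U$, the equations \eqref{eq:balance} with $s'\notin R$ are vacuous, and those with $s'\in R$ sum to an identity. Together with $\sum z=0$ and $d\cdot z=0$, they form a homogeneous system of rank at most $|R|+1$. Suppose that it has a solution $z\ne0$. Then $x\pm\varepsilon z\in X$ for small $\varepsilon>0$, which forces $c\cdot z=0$. Moving from $x$ along $z$ until a coordinate vanishes contradicts the choice of $U$. Thus $|U|\le|R|+1$, and $\pi^*$ is deterministic except possibly in one state $\hat s$, where it uses two actions.

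\emph{The deterministic policies.} Let $\pi_1$ and $\pi_2$ take these two actions in $\hat s$ and follow $\pi^*$ elsewhere. If $\pi^*$ is deterministic, set $\pi_1=\pi_2=\pi^*$. The set $R$ is closed under $\pi_i$, so $x^{\pi_i}$ is supported on $U$. Hence $x+\varepsilon(x-x^{\pi_i})\in X$ for small $\varepsilon>0$. Since $x$ attains $L^*$, this gives $(c+\eta^*d)\cdot x^{\pi_i}\le L^*$, and so $\pi_i$ is $\eta^*$-optimal. \qed

\end{document}
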